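# Among f-Divergences, Only KL Admits Competitive Distribution Estimation Uniformly over Alphabet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlitsky and Suresh showed that under KL divergence, Good-Turing estimators nearly match an oracle that knows the underlying distribution up to relabeling. Their regret vanishes with the sample size $n$, uniformly over all finite alphabet sizes $k$. We show that this property characterizes KL divergence: no other nonzero $f$-divergence has it, apart from constant multiples.

We then show how large the alphabet can be under other losses. For every bounded $f$-divergence, including total variation and squared Hellinger distance, the regret vanishes when $k=o(n\log n)$ and does not when $k\ge Cn\log n$. For $f$ that is finite at zero, grows at most polynomially, and has $f''(1)>0$, the regret at $k=n$ is polynomially small exactly when $f$ is a multiple of $x\log x$ plus a polynomial. Otherwise it is $\Omega(1/\log n)$. For squared Hellinger distance we determine the regret up to constants for all $k\ge n^{1/2+\delta}$, and find four regimes.

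## 1 Introduction

### 1.1 Background

Learning an arbitrary distribution over $k$ symbols to vanishing error requires many more than $k$ samples. In language, genetics and ecology this condition often fails, yet estimators such as that of Good and Turing [1] perform well.

Orlitsky and Suresh [2] explained this by changing the benchmark. They compared an estimator with an oracle that knows the multiset of probabilities, but not which symbol has which. Under KL divergence, the oracle's advantage tends to zero at a rate that does not depend on $k$. This holds even when $k$ is so large that the multiset cannot be learned.

It is natural to ask whether this is a fact about distribution estimation or about KL divergence. Min-max theory suggests the former: for fixed $k$ and distributions bounded away from zero, all smooth $f$-divergences have the same asymptotic min-max loss up to the factor $f''(1)$ [3]. We show that competitive regret separates these losses sharply.

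### 1.2 Prior work

For KL divergence, [2] used an estimator from [4] to bound the regret by $\tilde O(\min(k/n,n^{-1/2}))$, and proved a lower bound of $\tilde\Omega(\min(k/n,n^{-2/3}))$. Han, Niles-Weed, Shen and Wu [5] matched the lower bound under Poisson sampling, up to powers of $\log(nk)$.

For total variation, Valiant and Valiant [6] obtained vanishing regret when the labels come from an unbounded domain, so that even the oracle cannot use the unseen symbols. We keep the formulation of [2], in which the alphabet is finite and known.

Two related facts are known. Among $f$-divergences, only KL is also a Bregman divergence [7], and for Bregman losses the best estimate is the posterior mean. This does not determine the regret, since an estimator can learn much more than the mean. Also, integer and non-integer orders behave differently in the estimation of Rényi entropy [8], an early instance of the role that polynomials play below.

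Our tools come from property estimation. The scale $n\log n$ is the largest alphabet size at which the multiset can be learned [9]. The upper bounds combine Good's formula for posterior moments [1] with moment matching in the spirit of [10]. The lower bounds use priors with matching moments, as in [11].

## 2 Competitive formulation

### 2.1 Losses

Let $f$ be a convex, non-affine function on $(0,\infty)$ with $f(1)=0$, and let $f(0)\overset{\text{def}}=f(0+)$. Define

$$\ell(\theta,w)\overset{\text{def}}=w\,f(\theta/w),\qquad D_f(p\|q)\overset{\text{def}}=\sum_x\ell(p_x,q_x),$$

with $\ell(\theta,0)=\theta\lim_{x\to\infty}f(x)/x$ and $\ell(0,0)=0$. The function $\ell$ is convex and homogeneous. Adding a multiple of $x-1$ to $f$ does not change $D_f$, so we assume $f\ge0$.

Call $D_f$ *bounded* if $f(0)$ and $\lim f(x)/x$ are finite. Examples are total variation, squared Hellinger distance $\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$, and the Jensen-Shannon and hockey-stick divergences.

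Call $f$ *regular* if $f(0)<\infty$, $f$ grows at most polynomially, and $f''(1)$ exists and is positive. Examples are KL, $\chi^2$, Hellinger, Jensen-Shannon, and all power divergences of positive order.

Say that $f$ has *polynomial type of degree $d$* if $f(x)=c\,x\log x+P(x)$ for a polynomial $P$ of degree $d$.

With $f'$ the right derivative, let

$$h(x)\overset{\text{def}}=xf'(x)-f(x).$$

This function is nondecreasing and non-constant, and $h(0+)=-f(0)$. Almost everywhere,

$$\partial_w\ell(\theta,w)=-h(\theta/w),\qquad (f(x)/x)'=h(x)/x^2. \tag{1}$$

Hence $h$ is a polynomial exactly when $f$ has polynomial type, and $h$ is affine exactly when $D_f$ is a multiple of KL divergence.

### 2.2 Competing with the permutation oracle

Let $\Delta_k$ be the set of distributions over $k$ symbols. An estimator $q$ maps $n$ independent samples $X^n$ from $p\in\Delta_k$ to an element of $\Delta_k$. Its loss is $r_n(q,p)\overset{\text{def}}=\mathbb E\,D_f(p\|q(X^n))$. The oracle's loss and the competitive regret are

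$$r_n^*(p)\overset{\text{def}}=\inf_q\max_{p'\text{ a relabeling of }p}r_n(q,p'),\qquad r_n^f(k)\overset{\text{def}}=\inf_q\sup_{p}\,\big(r_n(q,p)-r_n^*(p)\big), \tag{2}$$

where the supremum is over all $p\in\Delta_k$ with $r_n^*(p)<\infty$.

Let $N_x$ be the number of times symbol $x$ appears, let $\Phi_t$ be the number of symbols appearing $t$ times, and let $\theta_x\overset{\text{def}}=np_x$. Logarithms are natural. The constants $c,C,k_0$ may depend on $f$ and may change from line to line.

## 3 Results

For KL divergence, [2] proved

$$\sup_k r_n^{\mathrm{KL}}(k)=\tilde O(n^{-1/2}). \tag{3}$$

Our first result is a converse that needs no smoothness or growth assumption.

**Theorem 1.** *If $D_f$ is not a multiple of KL divergence, then*
$$\liminf_{n\to\infty}\ \sup_k r_n^f(k)>0.$$

The next result locates the transition for all bounded losses.

**Theorem 2.** *Let $D_f$ be bounded. If $k_n=o(n\log n)$, then $r_n^f(k_n)\to0$. There is a constant $C$ such that if $k_n\ge Cn\log n$, then $\liminf r_n^f(k_n)>0$.*

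For bounded losses, therefore, competing with the oracle breaks down at the same scale as learning what the oracle knows. Regular losses other than KL split into two classes.

**Theorem 3.** *Let $f$ be regular.*

*(i) If $f$ has polynomial type of degree $d\ge2$, then with $c=1/(100d^3)$,*
$$r_n^f(k)=O(n^{-c})\ \text{ for all }k\le n^{1+c},\qquad\text{but}\qquad \liminf_{n\to\infty} r_n^f\big(\lceil n^{d/(d-1)}\rceil\big)>0.$$

*(ii) If $f$ does not have polynomial type, then for $k_0\le k\le n\log n$,*
$$r_n^f(k)\ge \frac{c\,k}{n\log k}.$$

Thus $\chi^2$ divergence allows polynomially small regret on alphabets polynomially larger than the sample. Power divergences of non-integer order do not allow it even at $k=n$. We do not determine the exact critical exponent in (i).

For Hellinger distance we find the order of the regret.

**Theorem 4.** *Fix $\delta>0$. For squared Hellinger distance and all sufficiently large $n$,*

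$$r_n^f(k)\asymp\begin{cases}\dfrac{k}{n\log n}, & n^{1/2+\delta}\le k\le n,\\[2mm] \dfrac{(k/n)^{5/4}}{\log n}, & n\le k\le n\log^{2/3}n,\\[2mm] \sqrt{\dfrac{k}{n\log n}}, & n\log^{2/3}n\le k\le n\log n,\\[2mm] 1, & k\ge n\log n.\end{cases}$$

In the first regime the min-max loss has order $k/n$, so the competitive regret is smaller by only a logarithmic factor.

The following example shows the basic obstruction.

**Example 5.** Let one symbol have probability $1/2$. Spread the other half uniformly, either over all remaining symbols or over $\sqrt k$ of them. For $k\gg n^4$ the unlabeled samples look the same. Consider an estimate that gives $1-s$ to the heavy symbol and spreads $s$ uniformly over the rest. Under KL divergence, $s=1/2$ is best in both cases. The Hellinger losses are $2-\sqrt2(\sqrt{1-s}+\sqrt s)$ and $2-\sqrt{2(1-s)}+o(1)$, so the best choices are $s=1/2$ and $s\approx0$.

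Section 4 reduces the problem to symmetric estimators. Sections 5 and 6 prove the upper and lower bounds.

## 4 Symmetric estimators

Following [2], an estimate is *natural* if symbols with equal counts receive equal probability. An estimator is *symmetric* if it depends only on the counts and commutes with relabelings. Symmetric estimators produce natural estimates.

**Lemma 6.** *Both infima in (2) can be restricted to symmetric estimators. Furthermore:*

*(i) $r_n^*(p)\ge\mathbb E\big[\inf_{q\text{ natural}}D_f(p\|q)\big]$.*

*(ii) Let $q,q'$ be symmetric with $r_n(q',p)<\infty$, and let the event $A$ depend only on the multiset of counts. Then*
$$r_n(q,p)-r_n^*(p)\ge\mathbb E\big[(D_f(p\|q)-D_f(p\|q'))1_A\big].$$

*Proof.* Average an estimator over all relabelings and all orderings of the sample. By convexity, its loss at $p$ is then at most its former average loss over the relabelings of $p$. This proves the first claim.

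A symmetric estimator has the same loss at all relabelings of $p$, so $r_n^*(p)$ is the infimum of $r_n(\cdot,p)$ over symmetric estimators. This gives (i). For (ii), use the symmetric estimator that equals $q'$ on $A$ and $q$ elsewhere. ∎

## 5 Upper bounds

### 5.1 Preliminaries

Multinomial counts are negatively associated [12]. Hence for nondecreasing functions $g_x$,

$$\operatorname{Var}\sum_xg_x(N_x)\le\sum_x\operatorname{Var}g_x(N_x). \tag{4}$$

We use the binomial bounds $\mathbb E(\sqrt{N_x}-\sqrt{\theta_x})^2\le1$, $\mathbb E(\sqrt{N_x}-\sqrt{\theta_x})^4\le4$, and $\mathbb E(\theta_x/(N_x+1))^j\le j!$. For an integer $T\ge2\theta_x$, Chebyshev's inequality gives

$$\mathbb E[N_x1_{N_x>T}]=\theta_x\Pr(\mathrm{Bin}(n-1,p_x)\ge T)\le2\theta_x/T. \tag{5}$$

The loss of a natural estimate depends on $p$ only through the measures

$$\nu_t\overset{\text{def}}=\sum_{x:N_x=t}\delta_{\theta_x}.$$

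The Good-Turing estimator approximates the first moment of $\nu_t$. The next lemma treats the higher moments.

**Lemma 7.** *Let $k\ge2$, $B\ge4\log k$ and $B^2\sqrt k\le n$. For integers $t,j\ge0$ with $t+j\le B/2$,*

$$\mathbb E\left|\int\min(\theta/B,1)^j\,d\nu_t-\frac{(t+j)!}{t!\,B^j}\Phi_{t+j}\right|\le C\sqrt k.$$

*Proof.* Both terms are sums over $x$ of indicators $1_{N_x=i}$ with weights in $[0,1]$. Writing $1_{N_x=i}=1_{N_x\ge i}-1_{N_x\ge i+1}$ and using (4), the variance is $O(k)$.

If $\theta_x\le B$, then

$$\frac{(t+j)!}{t!}\Pr(N_x=t+j)=\theta_x^j\Pr(N_x=t)\prod_{i<j}\frac{1-(t+i)/n}{1-p_x},$$

and the product is $1+O(B^2/n)$. If $\theta_x>B$, then $\Pr(N_x\le B/2)\le e^{-B/8}$. In both cases $x$ contributes $O(k^{-1/2})$ to the bias. ∎

We now recover the measures themselves. For measures of equal mass, let $W(\nu,\nu')$ be the least value of $\int(\sqrt\theta-\sqrt{\theta'})^2$ over their couplings.

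**Lemma 8.** *Let $k_0\le k\le n\log n$ and $T=\lfloor(\log k)/10\rfloor$. There are measures $\hat\nu_t$ of mass $\Phi_t$, computed from $\Phi_0,\Phi_1,\ldots$, such that for every $p\in\Delta_k$,*

$$\mathbb E\sum_{t\le T}W(\nu_t,\hat\nu_t)\le\frac{Ck}{\log k}.$$

*Proof.* Let $B=4\log k$, and obtain $\bar\nu_t$ from $\nu_t$ by moving all points above $B$ to $B$. The total expected cost of these moves is at most $\sum_{\theta_x>B}\theta_xe^{-\theta_x/8}\le B\sqrt k$.

Among measures of mass $\Phi_t$ on $[0,B]$, let $\hat\nu_t$ minimize

$$\max_{j\le T}\left|\int(\theta/B)^jd\hat\nu_t-\frac{(t+j)!}{t!\,B^j}\Phi_{t+j}\right|.$$

The measure $\bar\nu_t$ is a candidate. So by Lemma 7, $Z_t\overset{\text{def}}=\max_{j\le T}|\int(\theta/B)^jd(\hat\nu_t-\bar\nu_t)|$ satisfies $\mathbb EZ_t\le CT\sqrt k$.

We bound $W$ using a smooth test function, as in an inequality of Rio [13]. Couple $\bar\nu_t$ and $\hat\nu_t$ monotonically, and let $(a,b)$ be the square roots of a coupled pair. By monotonicity, $b-a=v(\frac{a+b}2)$ for a 2-Lipschitz function $v$ with $v(0)=0$. Extend $v$ to an odd function and let $g(z)=\int_0^zv$. Then $g$ is even, $|g|\le B$ on $[-\sqrt B,\sqrt B]$, and

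$$g(b)-g(a)=\int_a^bv\ge\frac{(b-a)^2}2.$$

By Jackson's theorem [14], $g$ is within $CB/T^2$ on this interval of an even polynomial of degree $2T$, which we write as $Q(z^2/B)$. Hence

$$W(\bar\nu_t,\hat\nu_t)\le2\int g(\sqrt\theta)\,d(\hat\nu_t-\bar\nu_t)\overset{(a)}\le\frac{CB\,\Phi_t}{T^2}+CB\,6^TZ_t.$$

Here (a) holds because $|Q|\le CB$ on $[0,1]$, so its Chebyshev expansion shows that its coefficients have absolute sum at most $CB6^T$. Summing over $t$ and using $6^T\le k^{0.18}$ proves the lemma. ∎

### 5.2 Bounded divergences

*Proof of the upper bound in Theorem 2.* The function $\ell$ is continuous and homogeneous on $[0,\infty)^2$. By compactness of $\{\theta+\theta'+w=1\}$, for each $\varepsilon>0$ there is a $C_\varepsilon$ with

$$|\ell(\theta,w)-\ell(\theta',w)|\le\varepsilon(\theta+w)+C_\varepsilon(\sqrt\theta-\sqrt{\theta'})^2. \tag{6}$$

Taking $\theta'=w=N_x$ shows that the empirical estimator has loss at most $2\varepsilon+C_\varepsilon k/n$. This handles $k\le\sqrt n$.

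For larger $k$, use Lemma 8 for $t\le T$, and set $\hat\nu_t=\Phi_t\delta_t$ for $t>T$. At most $2n/T$ symbols have $\theta_x>T/2$. Together with (5), this gives $\mathbb E\sum_{t>T}W(\nu_t,\hat\nu_t)\le4n/T$.

A natural estimate that assigns $w_t/n$ to each symbol of count $t$ has loss $\frac1n\sum_t\int\ell(\theta,w_t)\,d\nu_t$. Output the natural estimate that minimizes this expression with $\hat\nu_t$ in place of $\nu_t$. By (6), the two expressions differ by at most $2\varepsilon+\frac{C_\varepsilon}n\sum_tW(\nu_t,\hat\nu_t)$, uniformly over natural estimates. By Lemma 6(i), the regret is at most

$$4\varepsilon+C\,C_\varepsilon\frac{k+n}{n\log k}.$$

The second term vanishes when $\sqrt n\le k=o(n\log n)$, and $\varepsilon$ is arbitrary. ∎

### 5.3 Divergences of polynomial type

*Proof of the upper bound in Theorem 3(i).* Let $\kappa=1+k/n$ and $\varepsilon=n^{-2dc}$. Since $f(x)\le C(1+x^d)$, the add-one estimator $(N_x+1)/(n+k)$ has loss at most $C\kappa^d$. By convexity, mixing it with weight $\varepsilon$ into any natural estimate adds at most $C\varepsilon\kappa^d$ to the expected loss. At this cost, we may restrict attention to natural estimates with $w_t\ge\varepsilon(t+1)/\kappa$.

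Let $M_{t,j}=\int\theta^jd\nu_t$. Up to a term that does not depend on the estimate, the loss equals

$$\frac1n\sum_t\sum_{j=1}^d\beta_j(w_t)M_{t,j},$$

where $\beta_1(w)$ is a multiple of $\log w$, and $\beta_j(w)$ is a multiple of $w^{1-j}$ for $j\ge2$. On the restricted set,

$$|\beta_j(w_t)|\le C(\kappa/\varepsilon)^d(t+1)^{1-j}\log n.$$

Let $T=\lfloor n^{1/(8d)}\rfloor$. Estimate $M_{t,j}$ by $\frac{(t+j)!}{t!}\Phi_{t+j}$ for $t\le T$, and by $t^j\Phi_t$ for $t>T$. Output the minimizer of the estimated loss over the restricted set.

For $t\le T$, apply Lemma 7 with $B=4T$. Symbols with $\theta_x>B$ contribute at most $\sum_{\theta_x>B}\theta_x^de^{-\theta_x/8}=O(1)$ to the expected moments. The expected errors therefore total at most $CT^{d+1}\sqrt k\le Cn/\sqrt T$.

For $t>T$, the error contributed by symbol $x$, weighted by $(t+1)^{1-j}$, has expectation at most

$$C\,\mathbb E\Big[|N_x-\theta_x|\Big(1+\Big(\frac{\theta_x}{N_x+1}\Big)^{j-1}\Big)1_{N_x>T}\Big]\overset{(a)}\le\frac{C\theta_x}{\sqrt T}.$$

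Here (a) follows from the Cauchy-Schwarz inequality when $\theta_x>T/2$, and from (5) otherwise.

By Lemma 6(i), the regret is at most $C\varepsilon\kappa^d+C(\kappa/\varepsilon)^dT^{-1/2}\log n$. Since $\kappa\le2n^c$, this is $O(n^{-c})$. ∎

### 5.4 Hellinger distance

Let

$$\zeta=\min\Big(1,\frac k{n\log k}\Big),\qquad\eta=\min\big(1,\sqrt{n/k}\big).$$

Theorem 4 says that the regret has order $\zeta/\sqrt{\max(\zeta,\eta)}$.

Relabel $p$ uniformly at random. This does not change the loss of a symmetric estimator, and $r_n^*(p)$ becomes the Bayes loss. Let $a_x=\mathbb E[\sqrt{p_x}\mid X^n]$. The posterior loss of $q$ is $2-2\langle a,\sqrt q\rangle$, so a symmetric estimator has regret

$$2\,\mathbb E\big[\|a\|-\langle a,\sqrt q\rangle\big]=\mathbb E\,\frac{\big\|a-\|a\|\sqrt q\,\big\|^2}{\|a\|}, \tag{7}$$

where $\|\cdot\|$ is the Euclidean norm.

*Proof of the upper bound in Theorem 4.* The loss is at most 2, so assume $k\le n\log n$. We first estimate $a$. Take $T$ and $\hat\nu_t$ from Lemma 8.

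For $N_x=t\le T$, let $\hat a_x=\Phi_t^{-1}\int\sqrt{\theta/n}\,d\hat\nu_t$. By symmetry, $a_x$ is the conditional expectation of the same expression with $\nu_t$ in place of $\hat\nu_t$. By Jensen's inequality and Lemma 8, these symbols contribute at most $C\zeta$ to $\mathbb E\|a-\hat a\|^2$.

For $N_x>T$, let $\hat a_x=\sqrt{q'_x}$, where $q'$ is a symmetric estimator achieving (3). Let $b_x=\sqrt{\mathbb E[p_x\mid X^n]}$. The KL regret of $q'$ equals $\mathbb E\,\mathrm{KL}(b^2\|q')$, which is at least $\mathbb E\|b-\sqrt{q'}\|^2$. It is $O(\zeta)$ because $k\ge n^{1/2+\delta}$. With $\xi_x=\sqrt{\theta_x}-\sqrt{N_x}$, concavity of the square root gives

$$0\le\sqrt n\,(b_x-a_x)\le\frac{\mathbb E[\xi_x^2\mid X^n]}{2\sqrt{N_x}}.$$

Hence $\mathbb E\sum_{N_x>T}(b_x-a_x)^2\le k/(nT)$. Altogether, $\mathbb E\|a-\hat a\|^2\le C\zeta$.

Output $\sqrt q=\hat a/\|\hat a\|$, or the uniform distribution if $\hat a=0$. The integrand in (7) is at most

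$$4\min\big(\|a-\hat a\|,\ \|a-\hat a\|^2/\|a\|\big).$$

The first term bounds the regret by $C\sqrt\zeta$. To use the second, we bound $\|a\|$ from below.

If the symbols with $\theta_x\le\eta$ carry at least half the mass, then

$$\|a\|\ge\sum_x\sqrt{p_x/k}\ge\tfrac12\sqrt{n/(\eta k)}\ge\tfrac12\sqrt\eta.$$

Otherwise let $Y=\frac1n\sum_x\sqrt{\theta_xN_x}$, so that $\|a\|\ge\mathbb E[Y\mid X^n]$. For each labeling, Hölder's inequality gives $\mathbb E\sqrt{N_x}\ge\theta_x/\sqrt{1+\theta_x}$, and hence $\mathbb EY\ge\sqrt\eta/3$. By (4), $\operatorname{Var}Y\le1/n$. So $\|a\|<\sqrt\eta/6$ has probability at most $36/(n\eta)$, and on that event the integrand is at most $\sqrt\eta$.

In both cases the regret is at most $C\zeta/\sqrt\eta$. ∎

## 6 Lower bounds

### 6.1 Two indistinguishable priors

For a measure $H$, let $\psi_H(s)\overset{\text{def}}=\int\ell(u,s)\,dH(u)$. Let $G$ be the exponential distribution with mean one.

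A *perturbation of order $m$* is a signed measure $\sigma$ with density $\varphi^{(m+1)}$, where $\varphi\in C_c^\infty(0,\infty)$, scaled so that $|\sigma|\le G/2$. It annihilates polynomials of degree at most $m$.

By (1), $\psi_\sigma'(s)=-\int h(u/s)\,d\sigma(u)$. If $h$ is not a polynomial of degree at most $m$, its distributional derivative of order $m+1$ is nonzero. In that case, for every $s_0>0$,

$$\text{some perturbation }\sigma\text{ of order }m\text{ has }\psi_\sigma'(s_0)>0. \tag{8}$$

The next lemma makes arbitrarily many moments match while barely changing $G\pm\sigma$.

**Lemma 9.** *Let $\sigma$ have order $m\ge4$, and let $\varepsilon>0$. There is an $R$ such that for every $L\ge1$ there are distributions $G_+,G_-$ on $(0,\infty)$ that have mean one, have the same first $L$ moments, coincide outside $[0,RL^2]$, and satisfy*

$$\int(1+u^m)\,d\big|G_\pm-(G\pm\sigma)\big|\le\varepsilon.$$

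*Proof.* Let $z_j=Rj^2/2$ and $\omega(u)=\prod_{j=1}^L(1-u/z_j)$. On the support of $\sigma$ we have $\omega=1-O(1/R)$, uniformly in $L$. Also

$$z_j|\omega'(z_j)|=\frac{(L-j)!\,(L+j)!}{2\,L!^2}\ge\frac12.$$

Let $a_j=\omega'(z_j)^{-1}\int(u-z_j)^{-1}d\sigma(u)$. Expanding in powers of $u/z_j$ gives $|a_j|\le Cz_j^{-m-1}$ for large $R$.

For a polynomial $Q$ of degree at most $L$, the partial fraction expansion of $Q/\omega$ gives $\int(Q/\omega)\,d\sigma=\sum_ja_jQ(z_j)$. Hence the nonnegative measures

$$G\pm\frac\sigma\omega+\sum_j(|a_j|\mp a_j)\,\delta_{z_j}$$

have equal moments of orders $0,\dots,L$. Their weighted distance from $G\pm\sigma$ is $O(1/R)$, because $\sum_j|a_j|z_j^m\le C\sum_j1/z_j$.

Normalize and dilate both by the same factors $1+O(1/R)$, so that they have mass and mean one. Taking $R$ large completes the proof. ∎

We turn $G_\pm$ into priors $P_\pm$ on $\Delta_k$. Fix $\mu\le1/4$. Split the alphabet into $K\ge k/2$ *hidden* symbols and a set of *visible* symbols, and fix a distribution $\pi$ on the visible ones.

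For the hidden symbols draw $u_x$ independently from $G_\pm$. If $\sum u_x>2K$, reset all of them to one. Set $p_x=\mu u_x/K$, and divide the remaining mass according to $\pi$. Write $\vartheta=n\mu/K$, so that hidden symbols have $\theta_x=\vartheta u_x$.

**Lemma 10.** *Let $L=\lceil\log k\rceil$ and $\vartheta\le1/(100RL)$. The total variation distance between the laws of $X^n$ under $P_+$ and $P_-$ tends to zero as $k\to\infty$, uniformly in $n$.*

*Proof.* Change the law of one $u_x$ at a time, and condition on the others. Their fourth moments are bounded, so they sum to at most $3K/2$ except with probability $O(K^{-2})$. On the support of $G_+-G_-$ no reset then occurs.

Merge $x$ with the visible symbols. The merged symbol has probability at least $1/2$, and this probability does not depend on $u_x$. If the merged symbol appears $M\le n$ times, the law of the sample depends on $u_x$ only through $N_x\sim\mathrm{Bin}(M,y)$. Here $y$ is proportional to $u_x$ and $ny\le2\vartheta u_x$.

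Expanding the binomial probabilities in powers of $y$, the $\ell_1$ distance for this step is at most

$$\sum_i\binom Mi2^i\left|\int y^i\,d(G_+-G_-)\right|\le2\sum_{i>L}\frac{(4\vartheta RL^2)^i}{i!}\le9^{-L}. \tag{9}$$

Summing over the $K$ steps proves the lemma. ∎

In particular, for large $k$ and every event $A$ determined by the sample,

$$\max\big(P_+(A),P_-(A^c)\big)\ge1/4. \tag{10}$$

We also need a law of large numbers. Let

$$\hat\psi(s)\overset{\text{def}}=\frac1K\sum_{x\text{ hidden},\,N_x=0}\ell(u_x,s).$$

If $f(x)\le C(1+x^{m/2})$, then for each fixed $s>0$,

$$\mathbb E_\pm\big|\hat\psi(s)-\psi_{G_\pm}(s)\big|=O(K^{-1/2}+\vartheta). \tag{11}$$

Indeed, $\ell(u_x,s)$ has bounded variance, a reset has probability $O(K^{-2})$, and $x$ is seen with probability at most $\vartheta u_x$. The same bound holds if the sum includes all hidden symbols.

### 6.2 Regular divergences

*Proof of Theorem 3(ii).* The derivative $\psi_G'$ is continuous and increases from $-h(\infty)<0$ to $f(0)>0$, so it vanishes at some $s_0>0$. Take $m\ge4$ large enough for (11), and take $\sigma$ from (8).

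At $s_0$, the function $\psi_{G+\sigma}$ has positive derivative and $\psi_{G-\sigma}$ has negative derivative. So for small $\varepsilon$ in Lemma 9, there are $0<s_+<s_0<s_-$ and $\gamma>0$, independent of $L$, with

$$\psi_{G_\pm}(s_\pm)\le\psi_{G_\pm}(s_0)-\gamma. \tag{12}$$

Use a single visible symbol and $\mu=ck/(n\log k)$. For small $c$, the mass $\mu$ is small and Lemma 10 applies. Below, $o(1)$ refers to $k\to\infty$.

Let $q$ be symmetric, and write $\mu s/K$ for the probability it gives to each unseen symbol. Its loss is at least $\mu\hat\psi(s)$. Let $A=\{s\ge s_0\}$. By (11), (12) and convexity, with $P_+$-probability tending to one, $\hat\psi$ is nondecreasing on $[s_0,\infty)$. Hence

$$\mathbb E_+[D_f(p\|q)1_A]\ge\mu\big(\psi_{G_+}(s_0)P_+(A)-o(1)\big).$$

Let $q'$ give $1-\mu s_+$ to the symbol that appears more than $n/2$ times, and $\mu s_+/K$ to every other symbol. If there is no such symbol, let $q'$ be uniform.

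The visible symbol fails to hold the majority with probability at most $e^{-n/8}$. The loss of $q'$ is always at most $n^C$, so this event contributes $o(\mu)$. Outside it, the visible symbol contributes at most $\gamma\mu/4$ to the loss, because $f(1)=f'(1)=0$ and $\mu$ is small. By (11),

$$\mathbb E_+[D_f(p\|q')1_A]\le\mu\big((\psi_{G_+}(s_+)+\gamma/4)P_+(A)+o(1)\big).$$

By Lemma 6(ii), the worst-case regret of $q$ is at least $\mu(\frac34\gamma P_+(A)-o(1))$. The same argument applies to $P_-$, $s_-$ and $A^c$. By (10), the regret is at least $\gamma\mu/8$ for large $k$. ∎

*Proof of the lower bound in Theorem 3(i).* Now $h$ is a polynomial of degree $d$. Take $\sigma$ of order $d-1$ from (8), and use $G_\pm=G\pm\sigma$ directly. These distributions have mean one, and all their moments are finite.

Let $k=\lceil n^{d/(d-1)}\rceil$ and let $\mu$ be a small constant, so that $\vartheta\to0$. The left side of (9) is $O(\vartheta^d)$. The total variation distance is therefore at most $CK\vartheta^d+o(1)\le C\mu^d+o(1)$, and (10) holds. The rest of the previous proof is unchanged. ∎

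### 6.3 Divergences without smoothness

In the last section, the visible symbol absorbed small changes of mass at negligible cost. This fails for total variation, which has a corner at 1. We replace that symbol by many symbols whose probabilities remain uncertain after sampling. Averaging over this uncertainty smooths the loss.

**Lemma 11.** *Suppose that $f(0)<\infty$, that $h(x)=O(x)$ as $x\to\infty$, and that $h$ is not affine. Then $\liminf r_n^f(n^2)>0$. If $D_f$ is bounded, there is a $C$ such that $\liminf r_n^f(k_n)>0$ whenever $k_n\ge Cn\log n$.*

*Proof.* The hypotheses imply that $h$ is not a polynomial and that $\ell(\theta,w)\le C(w+\theta^2/w)$.

Take $\mu=1/4$ and $v=\lfloor3n/4\rfloor$ visible symbols, with $\pi_x\propto\log\frac{v+1}x$ for $x=1,\dots,v$. Then $\vartheta\to0$. The empirical distribution of the visible $\theta_x$ tends to $G$ in probability, and its moments are bounded. The perturbation $\sigma$, of order 4, is chosen below.

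*The limiting problem.* A natural estimate gives $w_t/n$ to each symbol of count $t\ge1$, and $\vartheta w_0/n$ to each unseen symbol. It satisfies $\sum_t\hat\phi_tw_t=1$, where $\hat\phi_t=\Phi_t/n$ for $t\ge1$ and $\hat\phi_0=\vartheta\Phi_0/n\to\phi_0\overset{\text{def}}=1/4$.

Subtract from the loss the quantity $\frac1n\sum_{x\text{ visible},\,N_x=0}\ell(\theta_x,\vartheta)$, which does not depend on the estimate. Write the result as $\tilde D=\sum_t\hat\Lambda_t(w_t)$, where the convex function $\hat\Lambda_t$ collects the symbols of count $t$.

The hidden symbols satisfy $\mathbb E\sum(\theta_x^2+\theta_x^3)=o(n)$. They therefore produce $n/4+o_P(n)$ singletons of negligible total probability, and $o_P(n)$ other observations. For the visible symbols, apply the Poisson limit and (4). For fixed $t\ge1$ and $w>0$ we obtain, in $L^1$,

$$\hat\phi_t\to\phi_t\overset{\text{def}}=\int d\rho_t,\qquad\hat\Lambda_t(w)\to\Lambda_t(w)\overset{\text{def}}=\int\ell(\theta,w)\,d\rho_t,$$

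where

$$\rho_t=\frac34\,\frac{e^{-2\theta}\theta^t}{t!}\,d\theta+\frac14\,1_{t=1}\,\delta_0.$$

For $t=0$, let $h_n(z)=\vartheta h(z/\vartheta)$. By (1),

$$\hat\Lambda_0(s)=\frac14\hat\psi(s)-\frac1n\sum_{x\text{ visible},\,N_x=0}\ \int_1^sh_n(\theta_x/y)\,dy.$$

The $h_n$ are nondecreasing, and $-\vartheta f(0)\le h_n(z)\le C(\vartheta+z)$. It suffices to find, in every subsequence, a further subsequence along which the regret stays bounded away from zero. By Helly's theorem we may thus assume that $h_n\to h_\infty$ almost everywhere, with $0\le h_\infty(z)\le Cz$. The second term then tends in $L^1$ to

$$V(s)=-\frac34\int_1^s\!\!\int_0^\infty h_\infty(\theta/y)e^{-2\theta}\,d\theta\,dy.$$

If $h(x)=o(x)$, as holds for bounded $D_f$, then $V=0$ and no subsequence is needed. Let $\Lambda_0=\frac14\psi_G+V$ and $\Lambda_0^\pm=\frac14\psi_{G_\pm}+V$.

*Its solution.* Each $\Lambda_t'/\phi_t$ is continuous and strictly increasing, because $h$ is non-constant and is integrated against a positive density. It tends to $f(0)$ at infinity. For $t\ne1$ it tends to $-h(\infty)$ at zero.

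For $\lambda\in(-h(\infty),f(0))$, let $w_t(\lambda)\ge0$ minimize $\Lambda_t(w)-\lambda\phi_tw$. This value is positive, except possibly when $t=1$ and $h(\infty)<\infty$. In that case $D_f$ is bounded by (1), and the convergence of $\hat\Lambda_1$ holds at $w=0$ too.

Under $\rho_t/\phi_t$ we have $\theta/t\to1/2$ in $L^1$, so $w_t(\lambda)\asymp t$ for $t\ge2$. Hence $\sum_t\phi_tw_t(\lambda)$ increases continuously from $0$ to $\infty$. Fix $\lambda$ at which it equals one. Write $w_t^*=w_t(\lambda)$ and $s_0=w_0^*$, and take $\sigma$ from (8).

Obtain $w^\pm$ from $w^*$ by moving $w_0$ to $s_\pm=s_0\mp\tau$, and adjusting $w_2$ to keep $\sum\phi_tw_t=1$. Under $G\pm\sigma$, the limiting loss changes by $-\tau\psi_\sigma'(s_0)/4+o(\tau)$. Fix $\tau$ small, and then $\varepsilon$ small in Lemma 9. With $F_\pm(w)=\Lambda_0^\pm(w_0)+\sum_{t\ge1}\Lambda_t(w_t)$, there is a constant $\gamma>0$ such that

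$$F_\pm(w^\pm)\le F_\pm(w^*)-\gamma. \tag{13}$$

Since $w_2^*$ minimizes $\Lambda_2(w)-\lambda\phi_2w$, it follows that

$$\Lambda_0^\pm(s_\pm)-\lambda\phi_0s_\pm\le\Lambda_0^\pm(s_0)-\lambda\phi_0s_0-\gamma. \tag{14}$$

This fixes $R$. For large $n$, Lemma 10 applies when $k=n^2$. For bounded $D_f$, the constant $R$ depends only on $f$, and the lemma applies whenever $k\ge Cn\log n$.

*The estimator's loss.* Let $q$ be symmetric, and let $A=\{w_0\ge s_0\}$. Write

$$\tilde D(q)=\lambda+\sum_t\big(\hat\Lambda_t(w_t)-\lambda\hat\phi_tw_t\big).$$

Fix $T$, and bound the terms under $P_+$ as follows.

- On $A$, by (14) and convexity, the term $t=0$ is at least $\Lambda_0^+(s_0)-\lambda\phi_0s_0-o_P(1)$.
- For $1\le t\le T$, the term is a convex function of $w_t$ that converges pointwise to a coercive limit. It is therefore at least $\Lambda_t(w_t^*)-\lambda\phi_tw_t^*-o_P(1)$.
- Since $\lambda<f(0)$, we have $\ell(\theta,w)-\lambda w\ge-C\theta$. The terms $t>T$ thus sum to at least $-\frac Cn\sum_x\theta_x1_{N_x>T}$, whose expectation is $O(1/T)$.

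Letting $T\to\infty$ gives $\tilde D(q)\ge F_+(w^*)-o_P(1)$ on $A$. Moreover $\tilde D(q)\ge-C$ always, because $w_0\le5$. Hence

$$\mathbb E_+[\tilde D(q)1_A]\ge F_+(w^*)P_+(A)-o(1).$$

*A better estimator.* Let $q'$ use the weights $w_t^+/Z$, where $Z=\sum_t\hat\phi_tw_t^+$. Since $w_t^+\asymp t$ for $t\ge2$, the factor $Z$ always lies between two positive constants. The counts above $T$ contribute at most

$$\frac Cn\sum_x(N_x+\theta_x^2/N_x)1_{N_x>T}$$

to each of $Z$ and $\tilde D(q')$, and this has expectation $O(1/T)$. The finitely many remaining terms converge, locally uniformly in $w$ by convexity. So $Z\to1$ in probability, and $\tilde D(q')-F_+(w^+)\to0$ in $L^1$.

By Lemma 6(ii) and (13), the worst-case regret of $q$ is at least $\gamma P_+(A)-o(1)$. In the same way it is at least $\gamma P_-(A^c)-o(1)$. The lemma follows from (10). ∎

Every bounded divergence satisfies the hypotheses of Lemma 11, so this completes the proof of Theorem 2.

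### 6.4 Proof of Theorem 1

Lemma 11 covers the case where $f(0)<\infty$ and $h(x)=O(x)$. Two cases remain. Let $q$ be symmetric.

*Case 1: $f(0)=\infty$.* The oracle has zero loss on point masses and on the uniform distribution. To have finite regret on point masses, $q$ must give no mass to unseen symbols when the sample is constant. If $f(x)/x\to\infty$, its loss on the uniform distribution is then infinite.

If instead $f(x)/x$ is bounded at infinity, the empirical estimator shows that $r_n^*(p)$ is always finite. Taking $p$ uniform on the symbols of any given sample shows that an estimator with finite regret never gives mass to unseen symbols. By Jensen's inequality, its loss on the uniform distribution is at least $f(n/k)$ for $k\ge n$. This tends to infinity with $k$.

*Case 2: $f(0)<\infty$ and $h(x)/x$ is unbounded at infinity.* Fix $\varepsilon<1/4$ with $\ell(1,2\varepsilon)>0$. On a constant sample, $q$ gives $1-s$ to the observed symbol and $s/j$ to each of the $j=k-1$ others. If $1-s\le2\varepsilon$, its regret on a point mass is at least $\ell(1,2\varepsilon)$.

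Otherwise take $p=(\frac12,\frac12,0,\dots,0)$, and raise $s$ to $1-\varepsilon$ on constant samples. By (1), the loss of the unseen symbol of probability $1/2$ drops by at least $\varepsilon h(j/2)/j$. The other symbols now have total loss at most $\ell(\frac12,\varepsilon)+f(0)$. By Lemma 6(ii), the regret is at least

$$2^{1-n}\Big(\frac{\varepsilon\,h(j/2)}j-C\Big),$$

which exceeds one for a suitable $j$. Hence $\sup_kr_n^f(k)\ge\min(1,\ell(1,2\varepsilon))$ for every $n$. ∎

### 6.5 Hellinger distance

*Proof of the lower bound in Theorem 4.* For $k\le16n$, use Theorem 3(ii). Let $k>16n$.

By (8) and Lemma 9, choose $G_\pm$ so that $|\int\sqrt u\,d(G_+-G_-)|$ is bounded away from zero. Let $\mu=c\zeta$, with $c$ small enough for Lemma 10, and let $\beta=\max(\eta,\mu)\le1/4$. Note that $\mu\ge c'/\log n$. Let $\pi$ give mass $\beta$ to one heavy symbol, and spread the rest uniformly over $J=\lceil\sqrt{nk}\rceil$ symbols. Draw $p$ from $P_\pm$ and relabel it at random. Define $a$ as in (7), conditionally on the multiset of probabilities.

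Project onto the plane spanned by two unit vectors: the indicator of the most frequent symbol, and the normalized indicator of the unseen symbols. The second coordinate of $\sqrt p$ is

$$Y=\Phi_0^{-1/2}\sum_{N_x=0}\sqrt{p_x}\le\frac{\sqrt J+\sqrt{2\mu K}+1}{\sqrt{k/2}}\le C\sqrt\beta.$$

We now locate this projection. The symbols other than the heavy one satisfy $\mathbb E\sum N_x^2=O(n)$, so the heavy symbol is the most frequent with probability $1-O(n^{-1/2})$. By (4), the unseen fraction of the $J$ symbols is within $O(n^{-1/2})$, in $L^1$, of a number that is the same under both priors. The hidden symbols obey the argument of (11), with error $O(1/\log n)$.

The projection of $\sqrt p$ is therefore within $O(1/\log n)=o(\sqrt\mu)$, in $L^1$, of

$$z_\pm=\Big(\sqrt{(1-\mu)\beta},\ \ \alpha+\alpha'\sqrt\mu\int\sqrt u\,dG_\pm\Big),$$

where $\alpha\le C\sqrt\eta$ and $\alpha'\in[1/2,1]$ do not depend on the sign. By Jensen's inequality, the same holds for the projection of $a$.

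We have $\|z_\pm\|\le C\sqrt\beta$ and $|\det(z_+,z_-)|\ge c\sqrt{\beta\mu}$. So every line through the origin is at distance at least $c\sqrt\mu$ from $z_+$ or from $z_-$. Apply this to a line containing the projection of $\sqrt q$, for a symmetric estimator $q$. By (10), under one of the two priors,

$$\big\|a-\|a\|\sqrt q\,\big\|^2\ge c\mu$$

with probability at least $1/4-o(1)$.

Finally, $\mathbb E\|a\|^2\le\mathbb EY^2+\mathbb E\sum_{N_x\ge1}p_x\le C\beta$. By Markov's inequality, $\|a\|\le C\sqrt\beta$ with probability at least $7/8$. By (7), the regret is at least $c\mu/\sqrt\beta$, which has order $\zeta/\sqrt{\max(\zeta,\eta)}$. ∎
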